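# Exact Subset Scanning With Arbitrary Penalties: A Sublinear Smoothed Bound

Claude

*Autonomous unpublished manuscript*

The penalized fast subset scan maximizes an expectation-based scan statistic with element-specific penalties by evaluating $O(N)$ of the $2^N$ subsets. We give conditions under which far fewer evaluations suffice on average, and the penalty may be any function of the subset. We assume bounded data from a single-parameter exponential family, a bounded range of relative risks, and independent smooth noise of fixed scale in the element-specific terms. We also assume a routine that maximizes the penalty plus an additive function. The exact optimum is then found and certified after an expected $N^{1/4}(\log N)^{O(1)}$ calls to the routine, each of which supplies one subset to evaluate. For the Poisson, Gaussian, exponential, binomial, and negative binomial statistics, the bound is $O(N^{1/4}\log N)$. For Gaussian data, sampling noise can replace the noise in the penalty at the cost of one more logarithm. The exponent $1/4$ is optimal among exact algorithms that access the penalty through this routine and direct look-ups. With no noise at all, such algorithms can need exponentially many operations.

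**Key Words:** Branch and bound; Exponential family; Scan statistic; Smoothed analysis.

## 1. INTRODUCTION

Many surveillance tasks ask which records in a large dataset are affected by an event, such as the zip codes involved in an outbreak. Subset scanning answers this question by maximizing a likelihood ratio over subsets of the $N$ records (Neill 2012). Prior knowledge about the event can be added to the score as a penalty, but this complicates the search.

The penalized fast subset scan (PFSS) of Speakman et al. (2016) handles penalties of the form $\sum_{i\in S}\Delta_i$. Their main result, Theorem 4, states that $O(N)$ subsets suffice for exact maximization. Its proof lists every subset that is optimal for some fixed relative risk, and the list is short because each record enters and leaves at most once. This argument does not extend to penalties that couple the records, such as a charge for the boundary of a region. Speakman et al. left penalties that depend on the subset to future work.

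We avoid the list altogether. Our algorithm bounds the score over whole intervals of risks, and refines only an interval that could still contain the optimum. Its analysis is a smoothed analysis (Spielman and Teng 2004): the instance is arbitrary apart from some independent noise.

We make three contributions, all for a bounded range of risks. The first concerns bounded data from any single-parameter exponential family, with smooth noise in the $\Delta_i$. It reduces the number of subsets from $O(N)$ to an expected $N^{1/4}(\log N)^{O(1)}$, and it allows an arbitrary further penalty (Theorem 2 and Corollary 1). Each subset is obtained by maximizing that penalty plus an additive function.

The second contribution concerns Gaussian observations with bounded parameters. Here the same exponent holds for every fixed penalty, with the expectation taken over the data alone (Theorem 3).

The third is a set of lower bounds for algorithms that treat the penalty as a black box. The exponent $1/4$ is optimal in both settings, and noise cannot be dispensed with (Theorem 4).

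### 1.1 Penalized Expectation-Based Scan Statistics

Let $D=\{1,\dots,N\}$ index the records. For $w\in\mathbb R^N$, write $w(S)=\sum_{i\in S}w_i$. Record $i$ has observation $x_i$ and baseline mean $\mu_i$, and its mean is $q\mu_i$ if it is affected. We let the relative risk $q$ range over $[1,Q]$ and index it by $t\in[0,1]$, using either $q=1+(Q-1)t$ or $q=Q^t$. Define

$$\lambda_i(t)=\log\Pr(x_i\mid q\mu_i)-\log\Pr(x_i\mid\mu_i),\qquad \ell_S(t)=\sum_{i\in S}\lambda_i(t),$$

and let $\lambda(t)$ be the vector of the $\lambda_i(t)$. Each $\lambda_i$ decreases beyond the maximum likelihood risk of record $i$. The cap $Q$ therefore loses nothing if it is at least as large as all of these risks.

Let $\Pi:2^D\to\mathbb R\cup\{-\infty\}$ be any function that is not identically $-\infty$. The value $-\infty$ expresses a hard constraint. We consider

$$G(S,t)=\ell_S(t)+\Delta(S)+\Pi(S),\qquad F_{\rm pen}(S)=\max_{0\le t\le1}G(S,t),\qquad F^*=\max_{S\subseteq D}F_{\rm pen}(S).$$

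PFSS treats the case $\Pi=0$.

**Definition 1.** An *additive step* takes $w\in\mathbb R^N$ and returns a subset $S$ maximizing $w(S)+\Pi(S)$, together with $\Pi(S)$. Ties are broken by a fixed ordering of the subsets.

We evaluate $F_{\rm pen}$ only on subsets returned by additive steps, so counting steps also bounds the number of subsets evaluated. As in PFSS, we assume exact arithmetic and exact evaluation of a given subset.

**Definition 2.** The vector $\Delta$ is *$\nu$-smooth* if its entries are independent and have positive, continuously differentiable densities $f_i$ with $\int (f_i')^2/f_i\le\nu^{-2}$.

An example is any fixed vector of prior log-odds plus independent $N(0,\nu^2)$ noise. By the Cauchy–Schwarz inequality, $\int|f_i'|\le1/\nu$. Hence $\int f_i'=0$ and $f_i\le 1/(2\nu)$.

We say that the data are *bounded* if the family and $Q$ are fixed and the records lie in a compact set that does not depend on $N$. A record here consists of its sufficient statistic, its baseline, and any known Gaussian variance or (negative) binomial size parameter. On this compact set, every $q\mu_i$ with $1\le q\le Q$ must be interior to the mean space. Except in Theorems 3 and 4(b), the data are treated as fixed.

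## 2. BOUNDING THE SCORE OVER AN INTERVAL OF RISKS

We work under either of two conditions. Corollary 1 verifies the first for every single-parameter exponential family, and the second for five standard ones.

**(A)** For some $0<\rho\le1$, each $\lambda_i$ extends holomorphically to a neighborhood of $\{z\in\mathbb C:\operatorname{dist}(z,[0,1])\le\rho\}$, and $\sum_i|\lambda_i(z)|\le B$ on that set.

**(C)** Each $\lambda_i$ is twice continuously differentiable, and $K_i/\kappa\le-\lambda_i''\le K_i$ on $[0,1]$, where $K_i\ge0$ and $\kappa\ge1$.

An interval of *level* $m$ has the form $I=[a,a+\delta]\subseteq[0,1]$, where $\delta=2^{-m}$ and $a$ is a multiple of $\delta$. Its *tolerance* is

$$\tau=\nu\,\delta^{3/2}/N^2 .$$

**Definition 3.** A finite set $C_I\subset\mathbb R^N$ *controls* $I$ with *excess* $\varepsilon_I(\cdot)\ge0$ if, for every $S\subseteq D$,

$$\max_{t\in I}\ell_S(t)-\frac{\tau}{2}\ \le\ \max_{c\in C_I}c(S)\ \le\ \max_{u\in\{a,a+\delta\}}\ell_S(u)+\varepsilon_I(S).\tag{1}$$

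**Lemma 1.** Let $u$ range over the two endpoints of $I$.

(a) Under (A), suppose $\delta\le\rho/4$. Let $k\ge2$ be the least integer with $B2^{-k}\le\tau/2$, and put $b_r=\delta^r\lambda^{(r)}(a)/r!$. The $2k$ vectors $\lambda(u)$ and $\lambda(u)-2^{r-1}b_r$, for $2\le r\le k$, control $I$ with excess
$$\varepsilon_I(S)=\max_{2\le r\le k}2^{r-1}|b_r(S)|\le 2B\delta^2/\rho^2 .$$

(b) Under (C), the two vectors $\lambda(u)+\delta^2K/8$ control $I$ with excess $\varepsilon_I(S)=\delta^2K(S)/8$.

*Proof of Lemma 1.* In both cases the right inequality in (1) is immediate. In (b), the left inequality holds because $\ell_S$ exceeds its chord over $I$ by at most $\delta^2K(S)/8$.

In (a), Cauchy's estimate gives $|b_r(S)|\le B(\delta/\rho)^r$, which implies the stated bound on $\varepsilon_I(S)$. For $0\le s\le1$, Taylor expansion gives

$$\ell_S(a+s\delta)=(1-s)\ell_S(a)+s\ell_S(a+\delta)+\sum_{r\ge2}(s-s^r)2^{1-r}\bigl(-2^{r-1}b_r(S)\bigr).$$

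The terms with $r>k$ contribute at most $B2^{-k}\le\tau/2$. The weights $(s-s^r)2^{1-r}$ are nonnegative and sum to at most one. The terms with $r\le k$ therefore contribute at most the largest of $0$ and the numbers $-2^{r-1}b_r(S)$. This proves the left inequality. ∎

## 3. THE SEARCH ALGORITHM

To *process* an interval $I$, we first make an additive step with weights $c+\Delta$ for each $c\in C_I$. This yields a maximizer $S_I$ of

$$V(S)=\max_{c\in C_I}c(S)+\Delta(S)+\Pi(S).$$

We then repeat these steps with each weight decreased by $\tau$ on $S_I$ and increased by $\tau$ off $S_I$. Up to a known constant, this adds $\tau|S\triangle S_I|$ to the objective, where $\triangle$ denotes symmetric difference. We thus obtain

$$U(I)=\max_S\{V(S)+\tau|S\triangle S_I|\}-\tau/2 .$$

Processing takes $2|C_I|$ additive steps. By (1),

$$G(S,t)\le U(I)\qquad\text{for all }t\in I\text{ and all }S\ne S_I.\tag{2}$$

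**Algorithm 1: Best-first subset scanning.**

1. Under (A), partition $[0,1]$ into the intervals of the first level with $\delta\le\rho/4$. Under (C), begin with $[0,1]$ alone. Process each interval.
2. Evaluate every newly returned subset. Let $\hat S$ be the best subset evaluated so far.
3. Let $I$ maximize $U(I)$ over the current partition. If $U(I)\le F_{\rm pen}(\hat S)$, output $\hat S$ and stop.
4. Otherwise, *split* $I$ into halves, process both, and return to Step 2.

**Theorem 1.** Any output of Algorithm 1 maximizes $F_{\rm pen}$. Moreover, if an interval $I$ is split, then at least one of the following holds.

(i) There are a subset $T$ and an endpoint $u$ of $I$ with $\varepsilon_I(T)\ge\tau/2$ and $G(T,u)\ge F^*-2\varepsilon_I(T)$. We call $T$ a *witness* at $u$.

(ii) There is a *near tie*: two distinct subsets each attain $G\ge F^*-2N\tau$ at some endpoint of $I$.

*Proof of Theorem 1.* Every $S_I$ has been evaluated. Hence (2) shows that $F^*\le\max\{F_{\rm pen}(\hat S),U(I)\}$ for the interval $I$ chosen in Step 3. This proves that the output is optimal, and that $U(I)\ge F^*$ whenever $I$ is split.

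Suppose that $I$ is split, and let $S$ attain the maximum defining $U(I)$. By (1), every subset $T$ has an endpoint $u$ with

$$F^*\ge G(T,u)\ge V(T)-\varepsilon_I(T).$$

If $S=S_I$, then $V(S)\ge F^*+\tau/2$, so $S$ is a witness. Otherwise, $V(S_I)\ge V(S)\ge F^*-N\tau$. If either $S$ or $S_I$ has excess at least $N\tau$, it is a witness. If neither does, the two form a near tie. ∎

## 4. THE EXPECTED NUMBER OF SUBSETS

Near ties will turn out to be rare, so the main task is to count witnesses. For each grid point $u$, we take the set of vectors $\Delta$ that admit a witness at $u$ and translate it by a small multiple of $\lambda(u)$. We show that few of the translated sets can share a point. This bounds the sum of the original probabilities.

### 4.1 Three Lemmas for Counting Witnesses

**Lemma 2.** Let $\xi$ be a random vector, and let $\Phi_t$, for $\alpha\le t\le\beta$, be invertible affine maps. Suppose that $\Phi_t(\xi)$ has a positive density $p_t(y)$, continuously differentiable in $t$, with Fisher information $\mathcal I(t)=\int(\partial_tp_t)^2/p_t\,dy$. Let $A_u$ be Borel sets indexed by finitely many $u\in[\alpha,\beta]$. If no point lies in more than $M$ of the sets $\Phi_u(A_u)$, then

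$$\sum_u\Pr(\xi\in A_u)\le M\Bigl(1+\int_\alpha^\beta\sqrt{\mathcal I(t)}\,dt\Bigr).$$

*Proof of Lemma 2.* Every $p_u$ is at most $\bar p=p_\alpha+\int_\alpha^\beta|\partial_tp_t|\,dt$. Thus

$$\sum_u\Pr(\xi\in A_u)=\sum_u\int_{\Phi_u(A_u)}p_u\,dy\le M\int\bar p\,dy .$$

By the Cauchy–Schwarz inequality, $\int|\partial_tp_t|\,dy\le\sqrt{\mathcal I(t)}$. ∎

The next lemma explains why the penalty $\Pi$ does not affect our bounds.

**Lemma 3.** Suppose that $\Delta+\lambda(u)/R=\tilde\Delta+\lambda(v)/R$, where $R>0$. Suppose also that $G(T,u)\ge F^*-\gamma$ under $\Delta$, and that $G(\tilde T,v)\ge F^*-\tilde\gamma$ under $\tilde\Delta$, with $F^*$ computed separately in each instance. Put $d(t)=\ell_T(u)-\ell_T(t)$ and $\tilde d(t)=\ell_{\tilde T}(v)-\ell_{\tilde T}(t)$. Then $d\ge-\gamma$ and $\tilde d\ge-\tilde\gamma$ on $[0,1]$, and

$$d(v)+\tilde d(u)\le R(\gamma+\tilde\gamma).$$

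*Proof of Lemma 3.* The first two claims follow from $G\le F^*$ in each instance. Next, $G(T,u)-G(\tilde T,v)\ge-\gamma$ under $\Delta$, and $G(\tilde T,v)-G(T,u)\ge-\tilde\gamma$ under $\tilde\Delta$. When we add these inequalities, the terms in $\ell$ and $\Pi$ cancel, leaving

$$(\Delta-\tilde\Delta)(T)-(\Delta-\tilde\Delta)(\tilde T)\ge-\gamma-\tilde\gamma .$$

Since $\Delta-\tilde\Delta=(\lambda(v)-\lambda(u))/R$, the left side equals $-(d(v)+\tilde d(u))/R$. ∎

Under (C), Lemma 3 will force $u$ and $v$ to be close. Under (A) it need not, since $\ell_T$ may be nearly flat. The last lemma shows that flatness on many grid points forces a small excess.

**Lemma 4.** In the setting of Lemma 1(a), let $J$ consist of $n\ge16k(k+1)$ multiples of $\delta$ in a subinterval of $[0,1]$ of length at most $\rho/2$. There is a point $u\in J$ such that, for every subset $S$ and every interval $I$ of this level with endpoint $u$,

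$$\varepsilon_I(S)\le\frac{1200\,k^5}{n^2}\Bigl(\tau+\max_{v\in J}|\ell_S(u)-\ell_S(v)|\Bigr).$$

*Proof of Lemma 4.* Choose Fekete points $v_0,\dots,v_k\in J$, that is, points maximizing the absolute Vandermonde determinant. Their Lagrange polynomials $P_j$ are ratios of such determinants, so $|P_j|\le1$ on $J$.

Put $h=n\delta/(4k(k+1))$. Then $h\ge4\delta$. Also $h\le\rho/4$, because $n\delta\le\rho$. At most $(k+1)(2kh/\delta+1)=n/2+k+1<n$ points of $J$ are closer than $kh$ to some $v_j$. Let $u$ be any other point of $J$. For complex $z$ with $|z-u|\le h$, we have $|z-v_j|\le(1+1/k)|u-v_j|$ for all $j$. Hence $|P_j(z)|\le(1+1/k)^k|P_j(u)|\le e$.

Let $d=\ell_S(u)-\ell_S$, and let $P$ be its Taylor polynomial of degree $k$ at the midpoint of the subinterval. Within distance $\rho/2$ of that midpoint, Cauchy's estimate gives $|d-P|\le B2^{-k}\le\tau/2$. Writing $P=\sum_jP(v_j)P_j$, we obtain

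$$|d(z)|\le Y:=e(k+1)\bigl(\tau+\max_J|d|\bigr)\qquad\text{for }|z-u|\le h .$$

The left endpoint of $I$ is within $h/2$ of $u$. Cauchy's estimate there gives $|b_r(S)|\le Y(2\delta/h)^r$ for $r\ge2$. Since $4\delta/h\le1$,

$$\varepsilon_I(S)\le 8Y\delta^2/h^2=128\,Yk^2(k+1)^2/n^2 .$$

The claim follows because $k+1\le3k/2$. ∎

### 4.2 The Main Bound

**Theorem 2.** Fix the data and an arbitrary penalty $\Pi$, and let $\Delta$ be $\nu$-smooth. Put

$$R=1+\nu^{-1}\int_0^1\|\lambda'(t)\|_2\,dt .$$

Under (A) or (C), Algorithm 1 stops almost surely and outputs a maximizer of $F_{\rm pen}$. Its expected number of additive steps satisfies the following bounds, with absolute implied constants.

(a) Under (A), it is $O(\rho^{-1}L^{11/2}\sqrt R)$, where $L=\log\bigl(2N(1+B/\nu)/\rho\bigr)$.

(b) Under (C), it is $O\bigl(\sqrt{\kappa R}\,\log(2+NK(D)/\nu)\bigr)$.

*Proof of Theorem 2.* By Theorem 1, it suffices to count intervals with a near tie or a witness. Almost sure termination then follows from finiteness of the expectation.

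*Near ties.* We use the isolation argument of Mulmuley, Vazirani, and Vazirani (1987) and Beier and Vöcking (2006). Suppose that two subsets in a near tie differ at record $i$. Then the best score among subsets containing $i$ and the best score among subsets omitting $i$ differ by at most $2N\tau$. Given the other entries of $\Delta$, this difference is $\Delta_i$ plus a constant. The event therefore has probability at most $2N\tau/\nu$. Summing over $i$ and over the $2^m$ intervals of level $m$, the expected number of intervals with a near tie is at most $2\cdot2^{-m/2}$.

*Translations.* Let $\Phi_t(\Delta)=\Delta+\lambda(t)/R$. The scores $f_i'/f_i$ are independent and centered, so $\mathcal I(t)\le\|\lambda'(t)\|_2^2/(R\nu)^2$. Thus $\int_0^1\sqrt{\mathcal I}\le1$, and the bound in Lemma 2 is at most $2M$. The sets $A_u$ below are closed, because $G$ and $F^*$ are continuous in $\Delta$.

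*Witnesses under (C).* Fix a level. Let $A_u$ be the set of $\Delta$ that admit a witness at the grid point $u$. Suppose that $\Phi_u(A_u)$ meets $\Phi_v(A_v)$, with witnesses $T$ and $\tilde T$. Lemma 3 applies with $\gamma=\delta^2K(T)/4$ and $\tilde\gamma=\delta^2K(\tilde T)/4$, both of which are positive. Since $d(u)=0$ and $d''\ge K(T)/\kappa$,

$$d(v)\ge2d\Bigl(\frac{u+v}2\Bigr)+\frac{K(T)(u-v)^2}{4\kappa}\ge K(T)\Bigl[\frac{(u-v)^2}{4\kappa}-\frac{\delta^2}2\Bigr].$$

The same bound holds for $\tilde d(u)$, with $\tilde T$ in place of $T$. By Lemma 3, the bracket is at most $R\delta^2/4$, so $|u-v|\le\delta\sqrt{3\kappa R}$. We may therefore take $M=1+\sqrt{3\kappa R}$. Each grid point belongs to at most two intervals, so the expected number of intervals of this level with a witness is at most $4M$.

A witness requires $\delta^2K(D)/8\ge\tau/2$, that is, $2^{m/2}\le N^2K(D)/(4\nu)$. Only $O(\log(2+NK(D)/\nu))$ levels qualify. The initial interval costs four additive steps and each split costs eight. This proves (b).

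*Witnesses under (A).* A witness requires $2B\delta^2/\rho^2\ge\tau/2$. Hence only levels $m=O(L)$ qualify, and $k=O(L)$ at these levels. Fix one such level. We classify witnesses in three ways:

- by whether $u$ is the left or right endpoint of $I$;
- by which of $\lceil2/\rho\rceil$ windows of length at most $\rho/2$ contains $u$;
- by the value $E\in\{\tau/2,\tau,2\tau,\dots\}$ with $E\le\varepsilon_I(T)<2E$.

There are $O(L/\rho)$ classes. Fix a class, and let $A_u$ be the set of $\Delta$ that admit a witness of this class at $u$.

Suppose that one point lies in $\Phi_v(A_v)$ for every $v$ in a set $J$ of size $n\ge16k(k+1)$. Take $u\in J$ from Lemma 4, and let $T$ be its witness. For each $v\in J$, Lemma 3 applies with $\gamma=\tilde\gamma=4E$ and gives

$$-4E\le\ell_T(u)-\ell_T(v)\le8RE+4E .$$

Since $\tau\le2E$ and $R\ge1$, Lemma 4 yields

$$E\le\varepsilon_I(T)\le1200\,k^5n^{-2}\cdot14RE .$$

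Thus $n\le130k^{5/2}\sqrt R$. This bound also holds if $n<16k(k+1)$, so it serves as $M$ in Lemma 2.

Summing over classes and levels, the expected number of intervals with a witness is $O(\rho^{-1}L^{9/2}\sqrt R)$. Splitting one costs $O(L)$ additive steps. Near ties contribute an expected $\sum_m2^{-m/2}O(L+m)=O(L)$ steps, and the initial partition costs $O(L/\rho)$. This proves (a). ∎

**Corollary 1.** Consider bounded data from a single-parameter exponential family, an arbitrary penalty $\Pi$, and a $\nu$-smooth $\Delta$ with $\nu$ fixed. The optimal penalized subset can be found by evaluating an expected $O(N^{1/4}\log^{11/2}N)$ subsets. For the Poisson, Gaussian, exponential, binomial, and negative binomial statistics, an expected $O(N^{1/4}\log N)$ subsets suffice. When $\Pi=0$, these bounds can be achieved together with a worst-case bound of $O(N)$.

*Proof of Corollary 1.* The log-partition function $\psi$ is analytic, with $\psi''>0$, in the interior of the natural parameter space. Hence the natural parameter $\theta(\mu)=(\psi')^{-1}(\mu)$ and the function $\psi(\theta(\mu))$ extend holomorphically around any compact interval of interior means. For bounded data, the $\lambda_i$ are therefore uniformly bounded on a fixed complex neighborhood of $[0,1]$. Thus (A) holds with $\rho$ constant and $B=O(N)$. The derivatives $\lambda_i'$ are also uniformly bounded, so $R=O(\sqrt N)$. Theorem 2(a) gives the first bound.

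Each curvature in Table 1 either vanishes identically or varies by a bounded factor over $1\le q\le Q$. Thus (C) holds with $\kappa=O(1)$ and $K(D)=O(N)$, and Theorem 2(b) gives the second bound.

When $\Pi=0$, abandon Algorithm 1 after $N$ steps and run PFSS on $[1,Q]$. This evaluates $O(N)$ further subsets (Speakman et al. 2016, Theorem 4). The total is always $O(N)$, and it is at most a constant times the count of the uninterrupted algorithm. ∎

Table 1. Curvature of the log-likelihood ratio, with known parameters $\sigma_i$, $n_i$, and $r_i$

| Distribution | Variable | Negative second derivative |
|---|---|---|
| Poisson | $\log q$ | $q\mu_i$ |
| Gaussian | $q$ | $\mu_i^2/\sigma_i^2$ |
| Exponential | $\log q$ | $x_i/(q\mu_i)$ |
| Binomial | $\log q$ | $(n_i-x_i)\,n_iq\mu_i/(n_i-q\mu_i)^2$ |
| Negative binomial | $\log q$ | $(r_i+x_i)\,r_iq\mu_i/(r_i+q\mu_i)^2$ |

The cost of an additive step depends on $\Pi$. If $\Pi$ is any function of $|S|$, one sort suffices. If $-\Pi$ is a cut function with nonnegative edge weights, as for a boundary penalty or an attractive Ising prior, a step is one minimum cut (Greig, Porteous, and Seheult 1989). Under the assumptions of Corollary 1, the boundary-penalized Poisson scan is therefore solved exactly with an expected $O(N^{1/4}\log N)$ minimum cuts.

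### 4.3 Gaussian Data With a Fixed Penalty

For Gaussian observations, the penalty need not be random. Take $q=1+(Q-1)t$, and put $z_i=(x_i-\mu_i)/\sigma_i$ and $\omega_i=(Q-1)\mu_i/\sigma_i$. Then

$$\lambda_i(t)=t\omega_iz_i-t^2\omega_i^2/2 .$$

**Theorem 3.** Fix $Q$, $\Delta$, and $\Pi$ arbitrarily. Let the $z_i\sim N(\zeta_i,1)$ be independent, with $|\zeta_i|\le c_0$ and $1/c_0\le\omega_i\le c_0$. A variant of Algorithm 1 finds a maximizer of $F_{\rm pen}$ in an expected $O(N^{1/4}\log^2N)$ additive steps. The implied constant depends only on $c_0$.

This covers the null hypothesis and all alternatives with bounded standardized effects, whether or not they share a common risk. The Appendix gives the proof.

## 5. LOWER BOUNDS

Call an algorithm *valid* if it accesses $\Pi$ only through additive steps and look-ups of single values $\Pi(S)$, and never outputs a suboptimal subset for any $\Pi$. It knows the data and $\Delta$, may be randomized, and may use any weights in its additive steps. Algorithm 1 is valid. We count each step or look-up as one operation.

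**Theorem 4.** Let $Q=2$ and $N\ge4$.

(a) There are Poisson data with $\mu_i=1$ and $x_i\in\{1,2\}$, and a penalty $\Pi$, with the following property. If the $\Delta_i$ are independent $N(0,\nu^2)$, every valid algorithm makes an expected $\Omega(\min\{N,N^{1/4}\nu^{-1/2}\})$ operations.

(b) In the setting of Theorem 3 with $c_0=1$, there is an instance on which every valid algorithm makes an expected $\Omega(N^{1/4})$ operations.

(c) There is a deterministic Gaussian instance with bounded data on which every valid algorithm makes at least $2^{\lfloor N/4\rfloor}-1$ operations.

*Proof of Theorem 4.* Take two groups of records. In each group, and for each $j=0,\dots,h-1$, form a *low* block and a *high* block. All blocks are disjoint, and any remaining records are unused. Put $n=2^h-1$.

For $a,b\in\{0,\dots,n\}$, define $S_{ab}$ as follows. In the first group, it contains high block $j$ if bit $j$ of $a$ is one, and low block $j$ otherwise. The bits of $b$ make the same choice in the second group. For every $w$,

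$$w(S_{aa})+w(S_{bb})=w(S_{ab})+w(S_{ba}).\tag{3}$$

For a function $g$ chosen below, set $\Pi(S_{ab})=-g(a+b)$, and set $\Pi=-\infty$ elsewhere. Let $\Gamma=F^*-\min_{a,b}F_{\rm pen}(S_{ab})$.

Say that a look-up of $S_{aa}$ *covers* $a$. Say that an additive step with weights $w$ covers $a$ if

$$w(S_{aa})+\Pi(S_{aa})+\Gamma\ge\max_S\{w(S)+\Pi(S)\}.$$

Suppose that a finite run does not cover $a$. Raising $\Pi(S_{aa})$ by slightly more than $\Gamma$ changes none of the answers in that run, and it makes $S_{aa}$ the unique optimum. A valid algorithm must therefore have output $S_{aa}$. Hence every finite run covers at least $n$ of the $n+1$ values.

If one additive step covers both $a$ and $b$, then comparison with $S_{ab}$ and $S_{ba}$, together with (3), gives

$$g(2a)+g(2b)-2g(a+b)\le2\Gamma.\tag{4}$$

When $g''\ge1/(4n)$ on $[0,2n]$, this implies $|a-b|\le\sqrt{8n\Gamma}$. Each operation then covers at most $1+\sqrt{8n\Gamma}$ values. By Jensen's inequality, the expected number of operations is at least

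$$\frac{n}{1+\sqrt{8n\,\mathbb E\Gamma}}.\tag{5}$$

For (a), give each block $j$ exactly $2^j$ records, and take $h$ maximal subject to $4n\le N$. Put $x_i=2$ on the high blocks and $x_i=1$ elsewhere. The unpenalized score of $S_{ab}$ is $g(a+b)$, where

$$g(s)=(2n+s)\log\bigl(1+s/(2n)\bigr)-s,\qquad g''(s)=\frac1{2n+s}\ge\frac1{4n}.$$

With this choice of $g$, we have $F_{\rm pen}(S_{ab})=\Delta(S_{ab})$. So $\Gamma$ is at most the sum of $|\Delta(\text{block})|$ over all blocks, and $\mathbb E\Gamma\le4\nu\sum_{j<h}2^{j/2}\le10\nu\sqrt n$. Since $n=\Theta(N)$, (5) proves (a).

For (b), use the same blocks, with $\Delta=0$ and $\omega_i=1$. Let $\zeta_i$ be one on the high blocks and zero elsewhere, and take $g(s)=s^2/(4n)$. If $z=\zeta$, then $F_{\rm pen}(S_{ab})=0$. In general, $|F_{\rm pen}(S_{ab})|\le|(z-\zeta)(S_{ab})|$ because $0\le t\le1$. Thus $\mathbb E\Gamma\le20\sqrt n$, and (5) proves (b).

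For (c), use blocks of one record, with $h=\lfloor N/4\rfloor$, $\Delta=0$, and $\mu_i=\sigma_i=1$. Put $z_i=2^{j-h}$ on high block $j$ and $z_i=0$ elsewhere. Take $g(s)=(2^{-h}s)^2/(4h)$, so that $g(a+b)$ is the unpenalized score of $S_{ab}$. Then $\Gamma=0$ and $g$ is strictly convex. By (4), each operation covers at most one value. ∎

## 6. RELATED WORK

The closest result is Theorem 4 of Speakman et al. (2016). Our algorithm relies on their observation that the likelihood ratio is additive once the risk is fixed. Later work has combined PFSS with a support vector machine in an alternating search (Fitzpatrick, Ni, and Neill 2021) and extended exact scanning to partitions (Pehlivanian and Neill 2023). For quadratic scores with element-specific costs, Yu and Jin (2026) handle every subset size by sweeping through $O(N^2)$ crossings.

Reductions of nonlinear objectives to a family of linear ones are known for approximate optimization (Agarwal, Phillips, and Venkatasubramanian 2006; Mittal and Schulz 2013). Kelner and Nikolova (2007) gave a polynomial smoothed bound for low-rank quasi-concave minimization by counting the extreme points of a projection. The isolation bound of Beier and Vöcking (2006) gives a typical gap of at least order $\nu/N$ between the two best subsets. A uniform grid of spacing $\delta$ has error $O(N\delta^2)$, so that route again uses order $N$ grid points. We know of no earlier sublinear bound for this problem.

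Several of our tools have earlier sources. Best-first refinement of upper bounds goes back to Piyavskii (1972) and Shubert (1972). Shifting weight vectors to count instances appears in Ta-Shma's (2015) proof of the isolation lemma, and Friedlander (2026) translates optimality cones to bound stability radii. Those shifts are determined by the optimal subset, whereas ours follow the likelihood curve. The integral of a supremum of densities, which underlies Lemma 2, is the normalizing constant of Shtarkov (1987).

## 7. CONCLUSIONS

For bounded data, a bounded risk range, and smooth noise of fixed scale, exact penalized subset scanning needs an expected $N^{1/4}$ evaluations, up to logarithmic factors. The upper bound holds for every penalty, and the exponent is optimal for valid algorithms.

These results count subsets rather than running time. Additive steps are hard for some penalties, and PFSS remains faster when $\Pi=0$ and scores can be updated by running sums. Theorem 2 optimizes the score with the realized $\Delta$, so it gives no sublinear bound for count data with a deterministic penalty. Closing the logarithmic gaps between the upper and lower bounds remains open.

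## APPENDIX: PROOF OF THEOREM 3

Absorb $\Delta$ into $\Pi$, and write $Z(S)=\sum_{i\in S}\omega_iz_i$. Condition (C) holds with $K_i=\omega_i^2$. We run Algorithm 1 with $\tau=\delta^{3/2}/N^2$ and one change.

For a leftmost interval $I=[0,\delta]$, we make two additive steps, with weights $0$ and $(\delta\omega_iz_i)_i$. We evaluate both subsets and let $U(I)$ be the larger of the two optimal values. Since $\ell_S(t)\le tZ(S)$, inequality (2) holds on this interval for all $S$. The output is therefore still optimal, and Theorem 1 still applies to every other interval.

*Leftmost intervals.* Suppose that $[0,\delta]$ is split, where $\delta\le1/2$. The first step ensures that $F_{\rm pen}(\hat S)\ge\max\Pi$. So the subset $S$ returned by the second step satisfies

$$\delta Z(S)+\Pi(S)=U(I)>F_{\rm pen}(S).$$

Comparison with $t=0$ and $t=2\delta$ gives $0<Z(S)<2\delta K(D)$. In particular, $S$ contains some record $i$.

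Among subsets containing $i$, the maximizer of $\delta Z+\Pi$ is almost surely unique and does not depend on $z_i$. Its value of $Z$ lies in $(0,2\delta K(D))$ with probability $O(N\delta)$. A union bound over $i$ shows that the split has probability $O(N^2\delta)$. The expected number of leftmost splits is thus at most $1+\sum_{m\ge1}\min\{1,O(N^22^{-m})\}=O(\log N)$.

*Near ties.* Let $I=[j\delta,(j+1)\delta]$ with $j\ge1$. For each $i$, maximize $G$ over the endpoints of $I$, first among subsets containing $i$ and then among subsets omitting $i$. A near tie forces these maxima to be finite and within $2N\tau$ of each other for some $i$. The first increases in $z_i$ with slope at least $j\delta\omega_i$, and the second does not depend on $z_i$. A near tie therefore has probability $O(N^2\tau/(j\delta))=O(\delta^{1/2}/j)$. The sum over $j<2^m$ and all levels $m$ is $O(1)$.

*Witnesses.* These occur only at levels $m=O(\log N)$. At level $m$, the positive grid points are covered by $m$ bands $[\alpha,2\alpha]\subseteq(0,1]$. Fix a band, and let $A_u$ be the set of $z$ that admit a witness at $u$. Put $\eta=1/(2\sqrt N)$ and

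$$\Phi_t(z)=t^\eta z-\frac{\eta\,t^{1+\eta}}{1+\eta}\,\omega .$$

This vector is Gaussian, with independent coordinates of variance $t^{2\eta}$. Its Fisher information is

$$\mathcal I(t)=(\eta/t)^2\bigl(\|\zeta-t\omega\|_2^2+2N\bigr)=O(t^{-2}).$$

Hence $\int_\alpha^{2\alpha}\sqrt{\mathcal I}=O(1)$.

Suppose that $\Phi_u(z)=\Phi_v(\tilde z)$, where $z\in A_u$ and $\tilde z\in A_v$. Put $r=u/v\in[1/2,2]$ and $s=vr^\eta$. The point $s$ lies between $u$ and $v$, and

$$\tilde z=r^\eta z-\frac{\eta v(r^{1+\eta}-1)}{1+\eta}\,\omega .$$

Substitution gives

$$\lambda_i(s;z)-\lambda_i(v;\tilde z)=K_iv^2g(r),\qquad g(r)=\frac{\eta(r^{1+\eta}-1)}{1+\eta}-\frac{r^{2\eta}-1}2 .$$

Here $g(1)=g'(1)=0$. For $0<r\le2$,

$$g''(r)=\eta\bigl(\eta r^{\eta-1}+(1-2\eta)r^{2\eta-2}\bigr)\ge\eta/4 .$$

Thus $v^2g(r)\ge\eta(u-v)^2/8$. Let $\tilde T$ be the witness for $\tilde z$ at $v$, so that $K(\tilde T)>0$. Then

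$$F^*(z)\ge G(\tilde T,s;z)\ge F^*(\tilde z)+K(\tilde T)\Bigl[\frac{\eta(u-v)^2}8-\frac{\delta^2}4\Bigr].$$

If the bracket were positive, we would have $F^*(z)>F^*(\tilde z)$. Exchanging the two instances would give the opposite strict inequality. Hence $|u-v|\le\delta\sqrt{2/\eta}=2\delta N^{1/4}$.

Lemma 2 now applies with $M=1+2N^{1/4}$. It gives an expected $O(N^{1/4})$ intervals with a witness per band and level. There are $O(\log^2N)$ pairs of a band and a level, and each split costs at most eight additive steps. ∎
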